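# THE STABLE-PAIR GRAPH AND THE PRICE OF ITS WITNESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner can know that two agents are partners in some stable matching without knowing any stable matching that contains them. We determine how much information this can save. Gaussian learning of the stable-pair graph reduces exactly to identifying the two extreme matchings, ordering stable partners, and solving a cycle-covering game on rotations. We then require a stable matching as a witness for every edge. Under partial orders or confidence boxes, witnesses are free. Under scalar queries, their worst-case multiplicative price lies between $\Omega(\log^2 n)$ and $O(\log^2 n\log\log n)$. Up to a polynomial change of size, it equals $\log n$ times the integrality gap of directed feedback vertex set. Under deployed-matching feedback, the price is $\Theta(n)$.

**Keywords:** Stable matching; stable pairs; fixed-confidence learning; rotations; feedback vertex set.

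## 1 INTRODUCTION

When preferences are known, the stable pairs come with their own evidence: one maximal chain of stable matchings passes through all of them (Gusfield, 1987). Anonymous (2027) makes the graph of these pairs a target for learning from noisy utilities. That paper's auditor must name a blocking pair when it reports instability, but its graph target asks for no comparable evidence. We ask how many more observations are needed to name, for every stable pair, a stable matching that contains it.

The two tasks differ because of cycles. Stable matchings are connected by partner exchanges called rotations. A pair close to a tie may force one rotation to precede another. Such constraints delete stable matchings, but they change the stable pairs only when they form a cycle. If $N$ possible constraints form a ring, a graph learner needs only to exclude that all of them hold, and a $1/N$ share of the usual evidence against each is enough. To put the rotations in order, it must learn which constraint fails.

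Our analysis has three parts. First, we describe the perturbations that preserve the graph and derive its information game. Second, we round any design for the graph into a design that certifies a maximal chain. Third, we build markets showing that each loss in this rounding is necessary, even if the witnesses need not form a chain.

**Relation to prior work.** The observation models, discriminants, and Gaussian comparison costs come from Anonymous (2027). For the graph, that paper gives margin bounds that differ by a factor of order $n^2$, together with separating examples. Other learning work seeks one stable or optimal stable matching (Pagare et al., 2025; Basu, 2025; Athanasopoulos et al., 2026; Liu et al., 2026). Rastegari et al. (2014) ask when partial orders determine the optimal matching, and Eppstein (2020) studies which graphs are stable-pair graphs. Encoding a preference change as an arc between rotations is an idea from robust stable matching (Mai & Vazirani, 2018; Chen et al., 2019). Building markets with prescribed rotation constraints goes back to Irving & Leather (1986). Our rounding invokes Seymour (1995). We know of no earlier information game for the graph, or bound on the cost of its witnesses.

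## 2 PRELIMINARY

### 2.1 Market, targets, and designs

The sides $A,B$ each have $n\ge2$ agents. A market $\theta=(u,v)\in\mathbb R^{2n^2}$ gives utilities $u_{ij},v_{ji}$ to the members of each pair $(i,j)$. It is *strict* if no agent has a tie. The true market $\theta$ is always strict. A perfect matching is stable if no two agents prefer each other to their partners.

Write $\mathcal S$ for the set of stable matchings, $M^A,M^B$ for the two side-optimal ones, and $G=\bigcup_{M\in\mathcal S}M$ for the stable-pair graph. The *ordered graph* $\vec G$ also records how each agent ranks its neighbours in $G$. The discriminant $\mathfrak D_\Psi$ of a target $\Psi$ is the set of points near which $\Psi$ is not constant on strict markets. Unmarked logarithms are natural.

**Definition 2.1 (Witnessed graph).** A correct answer to the task $W$ is any family of stable matchings whose union is $G$.

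Observations have independent $\mathcal N(0,1)$ noise. A scalar query observes one utility. A matching round observes both utilities on every edge of one perfect matching.

A *design* $w\ge0$ puts weights $w^A_{ij},w^B_{ji}$ on the utility coordinates. Its scalar cost $|w|$ is the total weight. Its matching cost is the least $t$ such that $t$ times a doubly stochastic matrix dominates $(\max\{w^A_{ij},w^B_{ji}\})_{ij}$. This is the largest row or column sum of the latter matrix. Set

$$I_w(\theta,\lambda)=\tfrac12\sum_c w_c(\theta_c-\lambda_c)^2,\qquad \mathcal E(w)=\{\lambda\text{ strict}:I_w(\theta,\lambda)<1\}.$$

A design *certifies* an answer if the answer is correct throughout $\mathcal E(w)$. The *characteristic time* $T$ of a task is the infimum cost of certifying some correct answer. By homogeneity, this is the time in equation (1) of Anonymous (2027). It is the coefficient of $\log(1/\delta)$ in the instance-wise benchmark for learning with error probability $\delta$ (Degenne & Koolen, 2019).

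Clearly $T_G\le T_W\le T_{\mathcal S}$. The *price of witnesses* is

$$\Pi_n=\sup_\theta\ T_W(\theta)/T_G(\theta).$$

Superscripts sc and mat specify the observation model.

Let $h(r,s)=rs/(r+s)$, with $h(0,0)=0$. Reversing a comparison with gap $\Delta$ and coordinate weights $r,s$ has infimum cost

$$\tfrac12h(r,s)\Delta^2 \tag{1}$$

(Anonymous, 2027, Lemma A.2).

### 2.2 Rotations and threats

We use two classical facts (Gusfield & Irving, 1989, Sections 1.3 and 2.5).

**(S1)** If a pair belongs to exactly one of two stable matchings, its members rank those matchings oppositely. The dominance orders of the two sides on $\mathcal S$ are therefore opposite.

**(S2)** Every maximal chain $M^A=M_0,\dots,M_z=M^B$ contains every stable pair. Consecutive matchings differ by one alternating cycle, called a *rotation*. Each $A$-agent on that cycle moves to its favourite among the agents who prefer it to their current partners.

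Rotations depend only on $\vec G$. Indeed, by (S2), an agent $i$ who leaves $j$ moves to its next stable partner $j'$, and $j'$ leaves its stable partner $i'$ immediately below $i$. So the rotations are the cycles of the map $(i,j)\mapsto(i',j')$ on $G\setminus M^B$.

An agent's *itinerary* lists a common start symbol $\bot$, then the agent's rotations in order, then a common end symbol $\top$. *Order arcs* join consecutive entries of an itinerary. They form an acyclic digraph, whose topological orders we call *schedules*.

Applying the first $t$ rotations of a schedule $\pi$ to $M^A$ gives a perfect matching $M^\pi_t$. This is well defined because each participant in the next rotation has completed exactly its earlier ones. Every maximal chain comes from a schedule, although a schedule may also produce unstable matchings.

**Definition 2.2 (Threats).** Let $p=(i,j)\notin G$. Choose $a\ne\top$ on the itinerary of $i$ and $b\ne\bot$ on that of $j$. Let $j_a$ be the partner of $i$ just after $a$, and let $i_b$ be the partner of $j$ just before $b$. The *threat* $e=(p,b,a)$ is an arc from $b$ to $a$. It is *active* at $\lambda$ if, under $\lambda$, agent $i$ prefers $j$ to $j_a$ and agent $j$ prefers $i$ to $i_b$. Its deficits and length are

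$$\Delta_e^A=[u_{ij_a}-u_{ij}]_+,\qquad \Delta_e^B=[v_{ji_b}-v_{ji}]_+,$$

$$I_e(w)=\tfrac12(\Delta^A_e)^2h(w^A_{ij},w^A_{ij_a})+\tfrac12(\Delta^B_e)^2h(w^B_{ji},w^B_{ji_b}).$$

The digraph $D$ consists of all threats and the order arcs, which have length zero. Its subgraph $D(\lambda)$ keeps the order arcs and the threats active at $\lambda$. Cycles are directed, and loops count as cycles.

### 2.3 Feedback sets

For a digraph $F$, let $\mathrm{fvs}(F)$ be the least number of vertices meeting every cycle. Let $\mathrm{fvs}^*(F)$ be the least total nonnegative vertex weight that gives every cycle weight at least one. Let $\gamma(N)$ be the largest ratio $\mathrm{fvs}/\mathrm{fvs}^*$ over digraphs with a cycle and at most $N$ vertices. Then

$$\Omega(\log N)\le\gamma(N)\le O(\log N\log\log N) \tag{2}$$

(Seymour, 1995). Appendix C.5 recalls an example for the lower bound.

## 3 The information game of the graph

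### 3.1 The graph locally determines its order

**Theorem 3.1 (Nested discriminants).** *If $G$ is constant on the strict markets of an open convex set, then so is $\vec G$. Consequently,*

$$\mathfrak D_{M^A}\cup\mathfrak D_{M^B}\subseteq\mathfrak D_{\vec G}=\mathfrak D_G,$$

*and $\max\{T_{M^A},T_{M^B}\}\le T_{\vec G}=T_G$ in both observation models.*

**Why incomparable targets have comparable costs.** Proposition H.4 of Anonymous (2027) shows that neither $G$ nor $M^A$ determines the other, so refinement does not order their costs. Theorem 3.1 orders them on every instance. Two markets can share a graph and order it differently, but the graph must change on the way between them.

### 3.2 Cycles are the remaining obstruction

**Theorem 3.2 (Markets with the same ordered graph).** *A strict market $\lambda$ satisfies $\vec G(\lambda)=\vec G(\theta)$ if and only if:*

1. *it has the same $M^A$ and $M^B$ as $\theta$;*
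2. *every agent ranks its $\theta$-stable partners as under $\theta$; and*
3. *$D(\lambda)$ is acyclic.*

**Theorem 3.3 (Graph game).** *A design $w$ certifies $G$ if and only if:*

1. *it certifies the targets $M^A$ and $M^B$;*
2. *the cost (1) is at least one for every two consecutive stable partners of an agent; and*
3. *every cycle $C$ of $D$ satisfies $\sum_{e\in C}I_e(w)\ge1$.*

**Why lengths add.** Threats can share utility coordinates, so their costs need not add in general. However, a cycle that uses one agent twice can be shortened along that agent's itinerary. It therefore suffices to consider cycles whose threatening pairs form a matching, and their costs add exactly.

Conditions 2 and 3 are convex in $w$, and a shortest-cycle computation finds a violated cycle constraint. If $\Phi$ is the least cost of meeting these two conditions, adding designs gives

$$\max\{T_{M^A},T_{M^B},\Phi\}\le T_G\le T_{M^A}+T_{M^B}+\Phi.$$

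Appendix A proves the three theorems.

## 4 The price of witnesses

### 4.1 Separate uncertainty about each agent

**Theorem 4.1 (Free witnesses).** *Let $U$ be a product of nonempty open convex sets, one for each agent's utility vector. If $G$ is constant on the strict markets of $U$, then one maximal chain is stable in all of them.*

The theorem covers partial preference orders and boxes of confidence intervals. A rule that waits until $G$ is constant on a valid confidence box could therefore output witnesses at no extra cost, so it is subject to the lower bound $T_W$. Any saving must come from pooling evidence across agents.

### 4.2 Scalar queries

**Theorem 4.2 (Scalar price).** *For $n\ge256$ and $N=\lfloor n^{1/4}/2\rfloor$,*

$$\frac{\gamma(N)\log N}{424}\ \le\ \Pi_n^{\rm sc}\ \le\ 17+64\lceil\log_2(2n)\rceil\,\gamma(8n^3).$$

*In particular,*

$$\Omega(\log^2n)\le\Pi^{\rm sc}_n\le O(\log^2n\log\log n).$$

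*The upper bound holds even if the witnesses must form a maximal chain.*

**Why two logarithms?** A design for $G$ covers cycles fractionally, whereas a chain requires a definite break in each cycle. This accounts for $\gamma$.

The other logarithm comes from cardinal utilities. One pair generates threats with many different deficits, and the same samples count against all of them. Rounding may have to pay separately at each scale. Only $O(\log n)$ scales matter, because a shortened cycle has at most $n$ threats. The bound therefore does not depend on the utility gaps.

### 4.3 Deployed matchings

**Theorem 4.3 (Deployment price).** *For $n\ge12$,*

$$\lfloor n/6\rfloor/34\ \le\ \Pi_n^{\rm mat}\ \le\ n.$$

**Why parallel feedback raises the price.** The threatening pairs of a shortened cycle can all be deployed in one round. A graph learner adds up their evidence. A learner of witnesses may have to refute one particular threat, and observing the others does not help with that.

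### 4.4 Computing a design

**Proposition 4.4 (Hardness of witness designs).** *A polynomial-time algorithm that finds scalar designs for $W$ within a factor $\alpha$ of optimal gives a $98\alpha$-approximation for directed feedback vertex set.*

No constant-factor approximation for that problem exists under the Unique Games Conjecture, unless P = NP (Guruswami et al., 2011). A recent preprint obtains NP-hardness without the conjecture (OpenAI, 2026).

Appendix B proves Theorem 4.1 and the upper bounds. Appendix C proves the lower bounds and the proposition.

## 5 Discussion

**Why not learn every stable matching?** That route has no bounded price. Join two $2\times2$ markets, each with one rotation. Put all cross pairs at the bottom of both lists, except for one whose threat between the two rotations has deficits $(\varepsilon,0)$. Activating it deletes one of the four stable matchings, so $T_{\mathcal S}\ge2/\varepsilon^2$. It closes no cycle, so $T_W$ stays bounded as $\varepsilon\downarrow0$ when the other gaps stay bounded away from zero.

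**Scope.** The results concern characteristic times and give no finite-confidence stopping bound. Theorem 3.3 leaves the games of the two extreme matchings as separate subproblems, but the price bounds need no formula for them. We do not close the $\log\log n$ gap in the explicit scalar bounds. Theorem 4.2 identifies it with the gap in (2): in particular, $\Pi_n^{\rm sc}=O(\log^2n)$ if and only if $\gamma(N)=O(\log N)$.

## AI Use Statement

An AI system produced this paper. The proofs have not been machine-checked, and no experiments were run.

## A Proofs of the graph game

### A.1 Crossing one tie

*Proof of Theorem 3.1.* Join two strict markets in the set by a segment. After a small movement of its endpoints, the segment crosses tie hyperplanes one at a time. It suffices to show that swapping two adjacent stable partners in one list changes $G$.

By symmetry, let the list belong to $i\in A$. Suppose $i$ prefers $j$ to $j'$ under $\theta'$, that $\theta''$ reverses only this comparison, and that both pairs are stable in both markets. Choose a $\theta''$-stable matching $M$ containing $(i,j)$. It is also $\theta'$-stable, since returning to $\theta'$ only promotes the partner of $i$.

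Choose a $\theta'$-stable matching $M'$ containing $(i,j')$. Under $\theta'$, agent $i$ prefers $M$ to $M'$. By (S1), $j'$ prefers $i$ to its partner in $M$. Hence $(i,j')$ blocks $M$ under $\theta''$, a contradiction.

The ordered graph determines $M^A$ and $M^B$. Applying the first claim to open balls gives the statement about discriminants. Applying it to $\{\lambda:I_w(\theta,\lambda)<1\}$ gives the statement about times. □

### A.2 Schedules

**Lemma A.1 (Stable schedules).** *Suppose a strict market $\lambda$ ranks every agent's $\theta$-stable partners as $\theta$ does. All matchings of a schedule $\pi$ are $\lambda$-stable if and only if no active threat points strictly backward in $\pi$.*

*Proof.* A pair $(i,j)\in G$ belongs to some $M^\pi_{t_0}$. Up to time $t_0$, agent $i$ has a partner at least as good as $j$. From then on, $j$ has a partner at least as good as $i$. So the pair never blocks.

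Suppose $p=(i,j)\notin G$ blocks $M^\pi_t$. Let $a$ be the last entry completed on the itinerary of $i$, counting $\bot$ as completed. Let $b$ be the first entry not completed on that of $j$. Then $(p,b,a)$ is active and points strictly backward.

Conversely, let $(p,b,a)$ be active with $a$ strictly before $b$. Just after $a$, agent $i$ holds $j_a$, and $j$ holds a partner no better than $i_b$. Thus $p$ blocks that matching. □

*Proof of Theorem 3.2.* Suppose the ordered graphs agree. Conditions 1 and 2 are immediate. A maximal chain of $\lambda$ comes from a schedule $\pi$, and Lemma A.1 excludes active threats that point strictly backward.

It remains to exclude an active loop of a pair $(i,j)$ at the $t$-th rotation. For such a loop, $j$ prefers $i$ to its partner in $M^\pi_{t-1}$, while $i$ prefers $j$ to $M^\pi_t(i)$. This contradicts the last statement of (S2). Hence every arc of $D(\lambda)$ points forward.

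Now assume conditions 1–3, and let $\pi$ be a topological order of $D(\lambda)$. By Lemma A.1, the matchings $M^\pi_t$ form a $\lambda$-stable chain from $M^A(\lambda)$ to $M^B(\lambda)$. We show that this chain is maximal.

Let $M$ be $\lambda$-stable and lie between $M^\pi_{t-1}$ and $M^\pi_t$. Suppose $(i,j)\in M$ belongs to neither. By (S1), each of $i,j$ ranks the other strictly between its partners in those two matchings. Both agents therefore take part in the $t$-th rotation, and condition 2 gives $(i,j)\notin G(\theta)$. This is an active loop, which condition 3 excludes.

Thus $M\subseteq M^\pi_{t-1}\cup M^\pi_t$. These two matchings differ by one alternating cycle, so $M$ equals one of them. The chain is therefore maximal, and by (S2) its union is $G(\lambda)$. Its union is also $G(\theta)$, and condition 2 gives equality of the ordered graphs. □

### A.3 Adding costs around a cycle

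Call a closed walk in $D$ *reduced* if it contains a threat and no agent occurs in two of its threats. It then has at most $n$ threats.

**Lemma A.2 (Shortcuts).** *Every nonempty closed walk in $D$ can be replaced by a reduced one that uses only order arcs and some of the original threats.*

*Proof.* The walk contains a threat because the order arcs are acyclic.

Suppose two threat occurrences $e,e'$ share an $A$-agent. Label them so that the head $a$ of $e$ is no later on that agent's itinerary than the head $a'$ of $e'$. Replace the part of the walk after $e$, up to and including $e'$, by the itinerary from $a$ to $a'$.

Suppose instead that they share a $B$-agent, with the tail $b$ of $e$ no later than the tail $b'$ of $e'$. Replace the part starting with $e$ and ending just before $e'$ by the itinerary from $b$ to $b'$.

Each operation removes a threat and keeps at least one, so repetition ends with a reduced walk. □

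*Proof of Theorem 3.3.* By (1), the infimum cost of activating a threat $e$ is $I_e(w)$, paid on the coordinates of its two agents. Activating all threats of a reduced walk therefore has infimum cost equal to the walk's length.

Assume the three conditions, and let $\lambda\in\mathcal E(w)$. The first two conditions of Theorem 3.2 hold. A cycle in $D(\lambda)$ would give a reduced walk whose threats are all active. That walk contains a cycle, so it has length at least one. This forces $I_w(\theta,\lambda)\ge1$, a contradiction. Hence $G(\lambda)=G(\theta)$.

Conversely, if $w$ certifies $G$, then it certifies $\vec G$ by Theorem 3.1. This gives conditions 1 and 2. A cycle of length below one would give a reduced walk of length below one. Some strict $\lambda\in\mathcal E(w)$ would then activate all its threats, contradicting Theorem 3.2. □

## B From a graph design to a chain

We use the following consequence of Lemma A.1.

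**Chain principle.** Suppose $\vec G$ is constant on a set of strict markets. Suppose also that the order arcs, together with all threats active somewhere in the set, form an acyclic digraph. Then any topological order of that digraph gives a maximal chain that is stable throughout the set and has union $G$.

### B.1 Product sets and deployments

*Proof of Theorem 4.1.* By Theorem 3.1, $\vec G$ is constant on $U$. Suppose the order arcs and the threats active somewhere in $U$ contain a cycle, and pass to a reduced walk. For each of its threats, take the utility vectors of its two agents from a strict market in $U$ that activates it. The agents are distinct, so these choices extend to one strict market in $U$. That market contradicts Theorem 3.2. The chain principle now applies. □

*Proof of the upper bound in Theorem 4.3.* Let $w$ certify $G$. The order arcs and the threats with $I_e(w)<1/n$ form an acyclic digraph, because a reduced walk among them would have length below one. A threat active at $\lambda\in\mathcal E(nw)$ satisfies

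$$nI_e(w)\le I_{nw}(\theta,\lambda)<1.$$

By the chain principle, $nw$ certifies a maximal chain. □

### B.2 Scalar rounding

*Proof of the upper bound in Theorem 4.2.* Let $w$ certify $G$; then $|w|>0$. Put $k=\lceil\log_2(2n)\rceil$ and $\eta=|w|/n^2$. For each $p=(i,j)\notin G$, set

$$\mu_p=\lfloor(w^A_{ij}+w^B_{ji})/\eta\rfloor+1,\qquad\text{so that}\quad\sum_p\mu_p\le2n^2.$$

For $0\le s\le k$, define $r_{p,s}>0$ by $r_{p,s}^2=2^{1-s}/(\eta\mu_p)$. Let $X_{p,s}$ contain the threats of $p$ whose two deficits are both at most $r_{p,s}$. Since $h$ is at most either of its arguments,

$$I_e(w)\le\tfrac12r_{p,s}^2\,\eta\mu_p=2^{-s}\qquad(e\in X_{p,s}). \tag{3}$$

One deficit of a threat depends only on its head, and the other only on its tail. Thus $X_{p,s}$ contains an arc from each of its tails to each of its heads.

Let $D_0$ consist of the order arcs and all sets $X_{p,k}$. By (3), its threats contribute at most $n2^{-k}\le1/2$ to the length of any reduced walk. Theorem 3.3 then shows that $D_0$ is acyclic.

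**An auxiliary feedback problem.** Build a digraph $F$ with $2^s\mu_p$ copies of $(p,s)$ for every $p\notin G$ and $0\le s<k$. It has at most $2^k\cdot2n^2\le8n^3$ vertices. Draw an arc from each copy of $(p,s)$ to each copy of $(p',s')$ whenever some head of $X_{p,s}$ reaches some tail of $X_{p',s'}$ by a possibly empty path in $D_0$.

A cycle of $F$ lifts to a closed walk of $D$. This walk has one threat from $X_{p,s}$ for each vertex of the cycle, and all its other arcs lie in $D_0$. Reduce the walk. The result has length at least one, of which the arcs of $D_0$ supply at most $1/2$. By (3), the vertices of the original cycle satisfy $\sum2^{-s}\ge1/2$.

Giving each copy of $(p,s)$ weight $2^{1-s}$ therefore covers all cycles of $F$. The total weight is $2k\sum_p\mu_p\le4kn^2$. Hence $F$ has a feedback vertex set $Z$ with

$$|Z|\le4kn^2\gamma(8n^3).$$

**Choosing one radius per pair.** Let $s_p$ be the least $s<k$ for which some copy of $(p,s)$ lies outside $Z$. If there is none, let $s_p=k$. Write $r_p=r_{p,s_p}$.

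The order arcs and the sets $X_{p,s_p}$ form an acyclic digraph. Indeed, a cycle could not lie in $D_0$, and its threats with $s_p<k$ would give a closed walk in $F-Z$.

If $s_p\ge1$, then all $2^{s_p-1}\mu_p$ copies of $(p,s_p-1)$ lie in $Z$. The pairs with $s_p=0$ contribute at most $n^2$ to $\sum_p2^{s_p-1}\mu_p$. Therefore

$$\sum_pr_p^{-2}=\eta\sum_p2^{s_p-1}\mu_p\le\eta(|Z|+n^2)\le\big(4k\gamma(8n^3)+1\big)|w|. \tag{4}$$

**Excluding the other threats.** For $p=(i,j)$, let $j^+$ be the worst stable partner of $i$ with $u_{ij^+}>u_{ij}+r_p$, if one exists. Add weight $4/r_p^2$ to each of the coordinates $u_{ij}$ and $u_{ij^+}$. Do the same on the $B$ side. Call the resulting design $w'$.

On $\mathcal E(w')\subseteq\mathcal E(w)$ the ordered graph is constant. By (1), reversing $j$ and $j^+$ costs at least one. So throughout $\mathcal E(w')$, agent $i$ prefers $j^+$, and every better stable partner, to $j$. The same holds on the other side. Every active threat of $p$ therefore lies in $X_{p,s_p}$.

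By the chain principle, $w'$ certifies a maximal chain. By (4),

$$|w'|\le|w|+16\sum_pr_p^{-2}\le\big(17+64k\gamma(8n^3)\big)|w|.\qquad\square$$

## C Markets with expensive witnesses

### C.1 Switches and ladders

Fix a loopless digraph on a set $Q$, an integer $m\ge3$, and heights $1=\ell_0<\dots<\ell_{m-1}$. Give each arc a label $s(q,q')\in\{0,\dots,m-2\}$. For any $n\ge2m|Q|$, put $H=16n$ and build a market as follows.

Each $q\in Q$ has two blocks, a *switch* $S_q$ and a *ladder* $L_q$. A block has $m$ agents on each side, indexed by $\mathbb Z_m$. Its *state* $t\in\{0,\dots,m-1\}$ matches each $i$ to $i+t$. The utilities of these pairs are:

- $tH$ for the $B$-agents of either block;
- $-tH$ for the $A$-agents of a switch;
- $\ell_{m-1-t}$ for the $A$-agents of a ladder, which is then said to be on *rung* $m-1-t$.

Any remaining agents form blocks of one couple, with utilities zero. Pairs across blocks have both utilities equal to $-mH$, with two exceptions.

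- **Probes of $q$.** Every $A$-agent $i$ of $L_q$ and $B$-agent $j$ of $S_q$ have $u_{ij}=0$ and $v_{ji}=3H/2$. Thus $j$ prefers $i$ to its partner exactly when $S_q$ is in state 0 or 1.
- **Links.** For each arc $(q,q')$, one $A$-agent $i$ of $S_{q'}$ and one $B$-agent $j$ of $L_q$ have $u_{ij}=-H/2$ and $v_{ji}=(m-s(q,q')-3/2)H$. This pair blocks exactly when $S_{q'}$ has left state 0 and $L_q$ is above rung $s(q,q')$.

Subtract distinct numbers in $(0,1)$ from all cross-block utilities to obtain a strict market $\theta$.

Call a strict market *regular* if every comparison involving an in-block partner agrees with $\theta$, with one permitted exception. The $A$-agent of a probe may prefer that probe to its partners on rungs below $m-1$. We then say that the probe *passes* those rungs. An arc $(q,q')$ is *open* in a regular market if some probe of $q$ passes rung $s(q,q')$.

**Lemma C.1 (Acyclic open arcs).** *The graph $G(\theta)$ consists of all in-block pairs, and each rotation advances one block by one state. Let $U$ be a set of regular markets such that the arcs open somewhere in $U$ form an acyclic digraph. Then $\vec G=\vec G(\theta)$ on $U$, and one maximal chain is stable throughout $U$.*

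*Proof.* First consider the market $\theta^0$ built without the two exceptions. Every combination of states is stable. The first states give every $A$-agent its favourite, and the last states give every $B$-agent its favourite. These are therefore the extreme matchings, and every stable partner is an in-block partner. The description in Section 2.2 gives the stated rotations for $\theta^0$.

Every regular market has the same favourites and in-block rankings as $\theta^0$. It therefore satisfies conditions 1 and 2 of Theorem 3.2 relative to $\theta^0$. Its active threats are of two kinds.

- A probe of $q$ leads from a rotation of $S_q$ to a rotation of $L_q$ that arrives at a rung the probe passes.
- A link leads from a rotation of $L_q$ that arrives at a rung at least $s(q,q')$ to a rotation of $S_{q'}$.

No active threat enters $\bot$ or leaves $\top$. Order arcs between rotations stay in one block, and they descend the rungs of a ladder.

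A cycle of order arcs and threats active in $U$ must thus alternate between switches and ladders. It can leave $L_q$ for $S_{q'}$ only after entering at a rung at least $s(q,q')$, which makes $(q,q')$ open. The cycle would give a closed walk of open arcs, so none exists.

Theorem 3.2 gives $\vec G=\vec G(\theta^0)$ on $U$, and the chain principle gives the chain. No arc is open at $\theta$, so the case $U=\{\theta\}$ gives $\vec G(\theta)=\vec G(\theta^0)$. □

**Lemma C.2 (Witnesses select a cut).** *Suppose $w$ certifies an answer to $W$. Then there is a map $\sigma:Q\to\{0,\dots,m-1\}$ such that:*

1. *the arcs with $s(q,q')<\sigma(q)$ form an acyclic digraph; and*
2. *every probe of $q$ has weight at least $1/(2\ell_{\sigma(q)}^2)$ on its $A$ coordinate.*

*Proof.* Every $\theta$-stable matching lies on a maximal chain, so it puts each block in a state. For every $q$, some witness puts $S_q$ in state 1, because the witnesses cover $G$. Let $\sigma(q)$ be the lowest rung of $L_q$ among the witnesses that put $S_q$ in state 0 or 1.

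Take a witness attaining $\sigma(q)$ and any probe of $q$. The probe's $B$-agent already prefers it to its current partner. Raising the probe's $A$ utility by less than $\ell_{\sigma(q)}+1\le2\ell_{\sigma(q)}$ makes it block this witness. That change must cost at least one, which proves the second claim.

Now let $s(q,q')<\sigma(q)$. In any witness where $S_{q'}$ has left state 0, the link forces $L_q$ below rung $\sigma(q)$. By the definition of $\sigma$, that witness puts $S_q$ in state at least 2.

Suppose such arcs formed a cycle. Choose a witness that puts one of the cycle's switches in state 1. Following the cycle backward puts the same switch in state at least 2, a contradiction. □

Two base designs will be used. The first, $w^0$, puts weight $128/H^2$ on every coordinate. Its scalar cost is 1 and its matching cost is $1/(2n)$. On $\mathcal E(w^0)$ each utility moves by less than $H/8$, so no comparison with gap at least $H/4$ is reversed.

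The second, $w^1$, is for heights $\ell_s=2^s$ with $|Q|\le m$. It adds to $w^0$ weight $32/\ell_s^2$ on each rung-$s$ utility of a ladder's $A$-agent, and weight $4/\ell_{m-1}^2$ on each probe's $A$ coordinate. On $\mathcal E(w^1)$, rung-$s$ utilities lie in $(\frac34\ell_s,\frac54\ell_s)$, and probe $A$ utilities stay below $\frac34\ell_{m-1}$. Every market in $\mathcal E(w^1)$ is therefore regular. Moreover,

$$|w^1|\le1+43m|Q|+m^2|Q|\,4^{2-m}\le45m^2.$$

### C.2 The scalar lower bound

*Proof of the lower bound in Theorem 4.2.* Choose a digraph $F$ attaining $\gamma(N)$. We may take it loopless: deleting a looped vertex lowers both $\mathrm{fvs}$ and $\mathrm{fvs}^*$ by one, and a 2-cycle has ratio one.

Set $Q=V(F)\times\{1,\dots,2N\}$, $m=2N^2$, and $\ell_s=2^s$. Then $|Q|\le m$ and $2m|Q|\le8N^4\le n$. View $\{f\}\times\{1,\dots,2N\}$ as a row with entrances $1,\dots,N$ and an exit at position $2N+1$. Use the following arcs:

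- $(f,t)\to(f,t')$ for $t<t'$, with label $\lceil\log_4(t'-t)\rceil$;
- $(f,t)\to(f',t')$ for each arc $f\to f'$ of $F$ and each $t'\le N$, with label $\lceil\log_4(2N+1-t)\rceil$.

**The graph is cheap.** Let $y$ be an optimal fractional feedback vertex set of $F$. To $w^1$, add weight $4y_f/N$ on the $A$ coordinate of every probe of $(f,t)$.

Opening an arc with label $s$ from $(f,t)$ requires one of these coordinates to rise by more than $\frac34 2^s$. This costs at least $4^sy_f/N$. Also, $4^s$ is at least the number of positions that the arc advances.

Each visit of a cycle to row $f$ advances from an entrance to the exit, so opening its arcs costs at least $y_f$. Distinct vertices of the cycle use distinct coordinates, and the visited rows contain a cycle of $F$. Opening a whole cycle therefore costs at least one.

Lemma C.1, applied to each market separately, shows that the design certifies $G$. Since $\mathrm{fvs}^*(F)\ge1$,

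$$T_G\le45m^2+8m^2\,\mathrm{fvs}^*(F)\le53m^2\,\mathrm{fvs}^*(F). \tag{5}$$

**Witnesses are expensive.** Take any design certifying an answer to $W$, and take $\sigma$ from Lemma C.2. Call an arc *kept* if its label is below the value of $\sigma$ at its tail.

If a jump within a row is kept, so is every shorter jump from the same position. The positions reachable from the entrances of row $f$ by kept jumps therefore form an interval $\{1,\dots,t_f\}$, with $t_f\ge N$.

Call $f$ *passable* if some $t\le t_f$ satisfies $\lceil\log_4(2N+1-t)\rceil<\sigma(f,t)$. From that position, kept arcs lead to every entrance of every successor row. A cycle of passable vertices would thus give a closed walk of kept arcs. Hence at least $\mathrm{fvs}(F)$ vertices are not passable.

For such a vertex $f$, every $t\le t_f$ satisfies

$$\sigma(f,t)\le\lceil\log_4(t_f+1-t)\rceil.$$

If $t_f<2N$, this holds because position $t_f+1$ is unreachable. If $t_f=2N$, it holds because $f$ is not passable. Consequently,

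$$\sum_t4^{-\sigma(f,t)}\ge\frac14\sum_{t=1}^{t_f}\frac1{t_f+1-t}\ge\frac{\log N}4.$$

Each vertex of $Q$ has $m^2$ probes, so Lemma C.2 gives

$$T_W\ge\tfrac18m^2\,\mathrm{fvs}(F)\log N.$$

Dividing by (5) proves the bound. □

### C.3 The deployment lower bound

*Proof of the lower bound in Theorem 4.3.* Let the digraph on $Q$ be a cycle of length $N=\lfloor n/6\rfloor$, with all labels zero. Take $m=3$ and heights $1,H,2H$. Every market in $\mathcal E(w^0)$ is then regular.

To $w^0$, add weight $4/N$ on each probe's $A$ coordinate and on each rung-0 utility of a ladder's $A$-agent. By (1), opening an arc costs at least $1/N$. Different arcs use different agents, so opening the whole cycle costs at least one. By Lemma C.1, the design certifies $G$.

Each row or column carries at most four of the added weights. Hence

$$T_G^{\rm mat}\le16/N+1/(2n)\le17/N.$$

For any design certifying an answer to $W$, Lemma C.2 forces $\sigma(q)=0$ for some $q$. Some coordinate then has weight at least $1/2$, so $T^{\rm mat}_W\ge1/2$. The ratio is at least $N/34$. □

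### C.4 Hardness

*Proof of Proposition 4.4.* Let $F$ be a digraph. After removing looped vertices, which belong to every feedback vertex set, we may assume that $F$ is loopless and has a cycle. Apply the construction to $F$ itself, with all labels zero, $m=\max\{3,|V(F)|\}$, and $\ell_s=2^s$. The market has polynomial encoding length.

Add to $w^1$ weight 4 on the $A$ coordinate of every probe of each vertex in a minimum feedback vertex set. These utilities stay below $3/4$, so no arc leaving that set can open. Lemma C.1 gives

$$T_W\le45m^2+4m^2\,\mathrm{fvs}(F)\le49m^2\,\mathrm{fvs}(F).$$

Conversely, let $w$ certify an answer to $W$. Select the vertices all of whose probes have weight at least $1/2$ on their $A$ coordinates. By Lemma C.2, these vertices form a feedback vertex set. There are at most $2|w|/m^2$ of them, which is at most $98\alpha\,\mathrm{fvs}(F)$ when $|w|\le\alpha T_W$. □

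### C.5 The standard logarithmic gap

For every $g\ge3$ there is a cubic graph of girth at least $g$ on $\nu=2^{O(g)}$ vertices (Erdős & Sachs, 1963). Form a digraph on its $3\nu$ oriented edges, with arcs $(x,y)\to(y,z)$ for $z\ne x$.

Every cycle of this digraph has at least $g$ vertices, so $\mathrm{fvs}^*\le3\nu/g$. A feedback vertex set must meet every cycle of the cubic graph, so $\mathrm{fvs}\ge3\nu/2-\nu$. The ratio is at least $g/6$, which gives the lower bound in (2).
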